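\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheoremstyle{colon}{}{}{\itshape}{}{\bfseries}{:}{ }{}
\theoremstyle{colon}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\What}{\widehat{\mathbf{W}}}
\newcommand{\vhat}{\widehat{\mathbf{v}}^{\,*}}
\newcommand{\gw}{\gamma_{\widehat w}}
\newcommand{\ts}{\widetilde{s}}

\title{\bf ARMAr-LASSO by Reflection: An Elementary Proof\\ of the Oracle Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the oracle inequalities of Tonini,
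Chiaromonte and Giovannelli for the ARMAr-LASSO, a LASSO whose regressors are
estimated ARMA innovations and lags of the response. The difficulty in their
theorem is a maximal inequality for serially dependent scores. They derive it
from an infinite martingale expansion and the inequalities of Doob and
Burkholder. We use none of these tools. We reflect the partial sums at their
running minimum and bound one step of the reflected walk by convexity and
H\"older's inequality. This single estimate handles the dependence, the higher
moments and the maximum over time. The estimation, prediction and screening
guarantees follow with the original rates and probability bound, with explicit
constants and no additional assumption.
\end{abstract}

\section{Introduction}\label{sec:intro}

Error bounds for the LASSO \citep{Tibshirani1996} rest on two facts. First, if
the penalty dominates the sample covariances between the regressors and the
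error, a compatibility condition on the design yields estimation and prediction
bounds \citep{Bickel2009,Buhlmann2011}. Second, these covariances, or scores,
are uniformly small with high probability. The first fact takes a few lines of
algebra. The second is where the work lies when the data are serially dependent
and have only finitely many moments. This is the situation in
\citet{Tonini2024}, henceforth TCG, who apply the LASSO to ARMA-filtered
predictors and lags of the response. Their main result (TCG, Theorem~2) is a
pair of oracle inequalities for this ARMAr-LASSO, which they deduce from a bound
on all partial sums of the scores (TCG, Theorem~1).

This article proves both theorems from first principles. Its new element is the
treatment of the partial sums $S_t$ of a score. We study the reflected walk
$Z_t=S_t-\min_{k\leq t}S_k$, which has two useful properties. First, it moves
exactly as $S_t$ does except when it lands on zero. A tangent-line bound for a
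power of $Z_t$, taken at the landing point, therefore has no reflection term,
and its expectation can be bounded directly from the dependence assumption.
Second, the terminal values of the walks obtained from $S_t$ and $-S_t$ add up
to the range of the whole path. A moment bound at one date is thus already a
maximal inequality. The two remaining steps are not new, and we prove them for
completeness. The Cauchy--Schwarz bound for the estimated innovations is that of
TCG, and the final algebra follows \citet[Ch.~6]{Buhlmann2011}.

Earlier work offers two main routes to the inequality we need. The first expands
a mixingale into infinitely many martingales \citep{McLeish1975} and applies the
inequalities of Doob and Burkholder to each \citep{Hansen1991}. TCG take this
route, within the mixingale framework that \citet{Adamek2023} developed for the
LASSO. The second, which is the closest to ours, telescopes a power of $|S_T|$
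and then its derivative \citep{Rio2000,Dedecker2003,Dedecker2015}. We borrow
this double telescoping. In those works it is combined with a second-order
Taylor formula and an induction, and it bounds the terminal sum. A further
theorem is needed to pass to the maximum \citep{Serfling1970,Merlevede2013}. The
reflected walk is the waiting-time process of \citet{Lindley1952} and the CUSUM
statistic of \citet{Page1954}. Deducing maximal inequalities from pathwise ones
is also an established idea; see \citet{Garsia1965}, \citet{DedeckerRio2000} and
\citet{Acciaio2013}. Our contribution is to telescope the reflected walk, which
to our knowledge has not been done for this purpose. We claim novelty for the
proof, not for the inequality.

Section~\ref{sec:setup} sets up the model and states the maximal inequality.
Section~\ref{sec:armar} defines the estimator and states the oracle
inequalities, and Section~\ref{sec:concl} concludes. Supplement~\ref{sec:proofs}
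contains all proofs, none of which relies on a result from the works cited.
Supplement~\ref{sec:comp} compares the argument with earlier ones.

Our notation is as follows. Vectors and matrices are in bold, $\|\mathbf a\|_q$
is the $\ell_q$ norm, and $\mathbf a_J$ is the restriction of $\mathbf a$ to an
index set $J$. For $\mathbf a\in\mathbb R^T$ we write
$\|\mathbf a\|_T=(T^{-1}\sum_{t=1}^Ta_t^2)^{1/2}$, and for a random variable $X$
we write $\|X\|_{L^c}=(E|X|^c)^{1/c}$. Limits are taken as $T\to\infty$, and all
variables and dimensions may depend on $T$.

\section{Problem Setup}\label{sec:setup}

A response $y_t$ depends on $n=n_T$ predictors through
\begin{equation}\label{eq:dgp}
y_t=\mathbf x_t'\balpha^*+\varepsilon_t,\qquad t=1,\dots,T,
\end{equation}
where $\balpha^*\in\mathbb R^n$ is sparse. TCG work in the following setting.

\begin{ass}\label{ass:arma}
The predictors $x_{i,t}$ and the error $\varepsilon_t$ are stationary, causal
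and invertible ARMA processes of finite order, with innovations $u_{i,t}$ and
$\omega_t$. The vectors $(u_{1,t},\dots,u_{n,t},\omega_t)'$ are i.i.d.\ with
zero mean and finite variances, and $\omega_t$ is independent of each
$u_{i,t}$.
\end{ass}

\subsection{Serial Dependence and Partial Sums}\label{sec:sums}

The scores of a regression built from such processes need not be martingale
differences. The next lemma controls their partial sums in terms of how well
each summand can be predicted from the past. It does not require stationarity.

\begin{lemma}\label{lem:max}
Let $c>2$, and let $\xi_1,\dots,\xi_T\in L^c$ be adapted to a filtration
$(\mathcal F_t)$. Suppose that
$\|E(\xi_t\mid\mathcal F_k)\|_{L^c}\leq a_{t-k}$ for $1\leq k\leq t\leq T$, and
that $a_0+\dots+a_{T-1}\leq A$. Then the partial sums
$S_\ell=\xi_1+\dots+\xi_\ell$ satisfy
\[
\Bigl\|\max_{1\leq\ell\leq T}|S_\ell|\Bigr\|_{L^c}\leq 3c\sqrt{a_0AT}.
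\]
\end{lemma}

The bound has the correct order in both the sample size and the degree of
persistence, as the AR(1) benchmark of TCG shows.

\begin{example}\label{ex:ar1}
Let $\xi_t$ be the product of two independent stationary Gaussian AR(1)
processes with zero mean, unit variance and coefficient $\phi\in(0,1)$. In their
joint natural filtration, $E(\xi_t\mid\mathcal F_{t-m})=\phi^{2m}\xi_{t-m}$. We
may take $a_m=a_0\phi^{2m}$, where $a_0=\|\xi_1\|_{L^c}$ depends only on $c$,
and Lemma~\ref{lem:max} gives the bound $3ca_0\sqrt{T/(1-\phi^2)}$. Since
$\operatorname{Cov}(\xi_t,\xi_{t-m})=\phi^{2m}$, the standard deviation of $S_T$
alone is asymptotic to $\sqrt{T(1+\phi^2)/(1-\phi^2)}$.
\end{example}

\section{The ARMAr-LASSO}\label{sec:armar}

Put $N=n_T+p_y$, and collect the innovations and $p_y$ lags of the response in
the $N$-vector $\mathbf w_t=(u_{1,t},\dots,u_{n,t},y_{t-1},\dots,y_{t-p_y})'$.
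The working model of TCG is the linear projection
\begin{equation}\label{eq:wm}
y_t=\mathbf w_t'\bbeta^*+v_t,\qquad
\bbeta^*=(\balpha^{*\prime},\phi_{y,1},\dots,\phi_{y,p_y})'.
\end{equation}
The first block of $\bbeta^*$ can be taken equal to $\balpha^*$ because, under
Assumption~\ref{ass:arma}, $\mathbf u_t=(u_{1,t},\dots,u_{n,t})'$ is
uncorrelated with $y_t-\mathbf u_t'\balpha^*$ and with the lags of $y_t$. This
is the only role of Assumption~\ref{ass:arma}. From now on we use just the
identity~\eqref{eq:wm}.

\subsection{Feasible ARMAr-LASSO}\label{sec:feasible}

Replacing each $u_{i,t}$ in $\mathbf w_t$ by an estimate $\widehat u_{i,t}$
gives the vector $\widehat{\mathbf w}_t$ and the $N\times T$ design
$\What=(\widehat{\mathbf w}_1,\dots,\widehat{\mathbf w}_T)$. Write $\mathbf y$
and $\mathbf v$ for the $T$-vectors with entries $y_t$ and $v_t$. For a penalty
$\lambda_T>0$, the ARMAr-LASSO is any
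\begin{equation}\label{eq:lasso}
\widehat\bbeta\in\operatorname*{argmin}_{\bbeta\in\mathbb R^N}
\Bigl\{\tfrac12\|\mathbf y-\What'\bbeta\|_T^2+\lambda_T\|\bbeta\|_1\Bigr\}.
\end{equation}
Let $\vhat=\mathbf y-\What'\bbeta^*$ be the residual of this design at
$\bbeta^*$, and set
\[
\delta_T=\max_{i\leq n_T}\Bigl(\frac1T\sum_{t=1}^T(\widehat u_{i,t}-u_{i,t})^2\Bigr)^{1/2},
\qquad
M_T=\max_{j\leq N}\Bigl(\frac1T\sum_{t=1}^T\widehat w_{j,t}^2\Bigr)^{1/2}.
\]
To ease comparison, assumptions and theorems are numbered as in TCG.

\begin{ass}\label{ass:filter}
$\delta_T=O_p(r_T)$ for a deterministic positive sequence $r_T\to0$.
\end{ass}

\begin{ass}\label{ass:mom}
$\sup_T\max_{t\leq T}E(v_t^2)<\infty$.
\end{ass}

\begin{ass}\label{ass:mix}
The scores $\xi_{j,t}=w_{j,t}v_t$, $j\leq N$, are centered and adapted to a
filtration $(\mathcal F_t)$. There are $c_1>2$ and a sequence $(a_m)_{m\geq0}$
with $A=\sum_{m\geq0}a_m<\infty$ such that
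$\|E(\xi_{j,t}\mid\mathcal F_{t-m})\|_{L^{c_1}}\leq a_m$ for all $T$, $j$, $t$
and $m\geq0$.
\end{ass}

The first theorem shows that the penalty dominates the feasible scores once it
is at least of the order
\[
L_T=\frac{\bigl[(2n_T+p_y)\sqrt{\log T}\,\bigr]^{1/c_1}}{\sqrt T}.
\]

\begin{theorem}\label{theo:score}
In model~\eqref{eq:wm}, under Assumptions~\ref{ass:filter}--\ref{ass:mix},
suppose that $M_T=O_p(1)$, that $r_T(1+\|\balpha^*\|_1)=o(\lambda_T)$, and that
$\lambda_T\geq C_\lambda L_T$ for some constant $C_\lambda>0$. Then the event
\[
\mathcal A_T=\Bigl\{\max_{j\leq N,\ \ell\leq T}
\Bigl|\sum_{t=1}^{\ell}\widehat w_{j,t}\widehat v_t^{\,*}\Bigr|
\leq\frac{T\lambda_T}{4}\Bigr\}
\]
has probability at least $1-K/\sqrt{\log T}-o(1)$, where
$K=(24c_1\sqrt{a_0A}/C_\lambda)^{c_1}$.
\end{theorem}

To pass from the scores to the estimator, we need a condition on the design. Let
$J=\{j:\beta_j^*\neq0\}$ and $\ts=|J|\geq1$.

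\begin{ass}\label{ass:comp}
The compatibility constant
\[
\gw^2=\min\Bigl\{\frac{\ts\,\|\What'\bd\|_T^2}{\|\bd_J\|_1^2}:\
\bd\in\mathbb R^N\setminus\{\mathbf 0\},\ \|\bd_{J^c}\|_1\leq3\|\bd_J\|_1\Bigr\}
\]
is positive.
\end{ass}

\begin{theorem}\label{theo:oracle}
Add Assumption~\ref{ass:comp} to the hypotheses of Theorem~\ref{theo:score}. On
$\mathcal A_T$, and hence with probability at least $1-K/\sqrt{\log T}-o(1)$,
every solution of~\eqref{eq:lasso} satisfies
\[
\text{(a)}\quad\|\widehat\bbeta-\bbeta^*\|_1\leq\frac{16\,\ts\lambda_T}{\gw^2},
\qquad
\text{(b)}\quad\frac1T\|\What'(\widehat\bbeta-\bbeta^*)\|_2^2
\leq\frac{16\,\ts\lambda_T^2}{\gw^2}.
\]
On this event, $\min_{j\in J}|\beta_j^*|>16\,\ts\lambda_T/\gw^2$ implies variable
screening, that is, $\widehat\beta_j\neq0$ for all $j\in J$.
\end{theorem}

\begin{cor}\label{cor:rates}
If, in Theorem~\ref{theo:oracle}, $\lambda_T\asymp L_T$ and $\gw^{-2}=O_p(1)$,
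then the errors in (a) and (b) are respectively
\[
O_p\Bigl(\frac{\ts}{\sqrt T}\bigl[N\sqrt{\log T}\,\bigr]^{1/c_1}\Bigr)
\qquad\text{and}\qquad
O_p\Bigl(\frac{\ts}{T}\bigl[N\sqrt{\log T}\,\bigr]^{2/c_1}\Bigr).
\]
Both are $o_p(1)$ when $\ts\lambda_T\to0$.
\end{cor}

\begin{rem}
These statements contain Theorems~1 and~2 and Corollary~1 of TCG.
Assumptions~\ref{ass:filter}, \ref{ass:mix} and~\ref{ass:comp}, the rate
conditions and the event $\mathcal A_T$ are theirs. Their Assumption~3 bounds the
moments of order $2c_2>2c_1$ of $v_t$, $\widehat w_{j,t}$ and $x_{i,t}$, so it
implies ours. They take $C_\lambda$ sufficiently large, and any positive value is
allowed here.
\end{rem}

\section{Concluding Remarks}\label{sec:concl}

We have shown that the oracle inequalities for the ARMAr-LASSO require no
martingale theory. Serial dependence enters the proof once, through a
conditional expectation in~\eqref{eq:holder}, and reflection supplies the
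maximum over time.

Lemma~\ref{lem:max} does not use the ARMA structure, so the same proof is
available for other penalized estimators with adapted mixingale scores. Like
TCG, we take the uniform accuracy of the filters and the compatibility of the
feasible design as hypotheses. Verifying them for a particular ARMA estimator in
high dimension is a separate problem.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}
{\Large\bf Supplement -- ARMAr-LASSO by Reflection}
\end{center}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:max}}\label{sec:prooflemma}

Put $S_0=0$ and $Z_t=S_t-\min_{0\leq k\leq t}S_k$, so that $Z_0=0$ and
$Z_t=\max(Z_{t-1}+\xi_t,0)$. Thus $|Z_t-Z_{t-1}|\leq|\xi_t|$, and
$Z_t-Z_{t-1}=\xi_t$ unless $Z_t=0$. Let
$B=\max_{t\leq T}\|Z_t\|_{L^c}<\infty$ and $D_k=Z_k^{c-1}-Z_{k-1}^{c-1}$. By
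convexity of $z\mapsto z^c$,
\begin{equation}\label{eq:step}
Z_t^c-Z_{t-1}^c\leq cZ_t^{c-1}(Z_t-Z_{t-1})=cZ_t^{c-1}\xi_t
=c\sum_{k=1}^tD_k\xi_t .
\end{equation}
The variable $D_k$ is $\mathcal F_k$-measurable, and
$|D_k|\leq c\,(Z_k^{c-2}+Z_{k-1}^{c-2})|\xi_k|$ by the mean value theorem. Since
$\|\xi_k\|_{L^c}\leq a_0$, H\"older's inequality with exponents $c/(c-2)$, $c$
and $c$ shows that $D_k\xi_t$ is integrable and that, for $k\leq t$,
\begin{equation}\label{eq:holder}
E(D_k\xi_t)=E\bigl[D_k\,E(\xi_t\mid\mathcal F_k)\bigr]
\leq2c\,B^{c-2}a_0\,a_{t-k}.
\end{equation}
By~\eqref{eq:step} and~\eqref{eq:holder}, each step increases $E(Z_t^c)$ by at
most $2c^2B^{c-2}a_0A$. Hence $B^c\leq2c^2B^{c-2}a_0AT$, that is,
$B\leq c\sqrt{2a_0AT}$.

The same argument for $-\xi_t$ gives this bound for the $L^c$ norm of
$Z_T'=\max_{0\leq k\leq T}S_k-S_T$. As $S_0=0$,
\[
\max_{\ell\leq T}|S_\ell|\leq\max_{0\leq k\leq T}S_k-\min_{0\leq k\leq T}S_k
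=Z_T+Z_T',
\]
and the lemma follows because $2\sqrt2<3$. \hfill$\square$

\subsection{Proof of Theorem~\ref{theo:score}}

Let $G_T=\max_{j\leq N,\,\ell\leq T}|T^{-1}\sum_{t=1}^\ell w_{j,t}v_t|$. A union
bound over $j$, Markov's inequality and Lemma~\ref{lem:max} with $c=c_1$ give
\[
P\Bigl(G_T>\frac{\lambda_T}{8}\Bigr)
\leq N\Bigl(\frac{24c_1\sqrt{a_0A}}{\lambda_T\sqrt T}\Bigr)^{c_1}
\leq\frac{K}{\sqrt{\log T}}.
\]
By~\eqref{eq:wm},
$\widehat v_t^{\,*}-v_t=-\sum_i\alpha_i^*(\widehat u_{i,t}-u_{i,t})$, so
$\|\vhat-\mathbf v\|_T\leq\delta_T\|\balpha^*\|_1$. Sum the identity
\[
\widehat w_{j,t}\widehat v_t^{\,*}
=w_{j,t}v_t+(\widehat w_{j,t}-w_{j,t})v_t+\widehat w_{j,t}(\widehat v_t^{\,*}-v_t)
\]
over $t\leq\ell$ and apply Cauchy--Schwarz to the last two terms. For all $j$ and
$\ell$, this gives
\[
\Bigl|\frac1T\sum_{t=1}^\ell\widehat w_{j,t}\widehat v_t^{\,*}\Bigr|\leq G_T+b_T,
\qquad b_T=\delta_T\bigl(\|\mathbf v\|_T+M_T\|\balpha^*\|_1\bigr).
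\]
Assumption~\ref{ass:mom} implies $\|\mathbf v\|_T=O_p(1)$, so
$b_T=O_p\bigl(r_T(1+\|\balpha^*\|_1)\bigr)=o_p(\lambda_T)$. Therefore
\[
1-P(\mathcal A_T)\leq P\Bigl(G_T>\frac{\lambda_T}{8}\Bigr)
+P\Bigl(b_T>\frac{\lambda_T}{8}\Bigr)\leq\frac{K}{\sqrt{\log T}}+o(1),
\]
as claimed. \hfill$\square$

\subsection{Proof of Theorem~\ref{theo:oracle}}

Let $\bd=\widehat\bbeta-\bbeta^*$ and $Q=\|\What'\bd\|_T^2$. Since $\bbeta^*$
vanishes outside $J$, we have
$\|\bbeta^*\|_1-\|\widehat\bbeta\|_1\leq2\|\bd_J\|_1-\|\bd\|_1$. Comparing the
objective in~\eqref{eq:lasso} at $\widehat\bbeta$ and at $\bbeta^*$ gives, on
$\mathcal A_T$,
\[
Q\leq\frac2T\bd'\What\vhat+2\lambda_T\bigl(\|\bbeta^*\|_1-\|\widehat\bbeta\|_1\bigr)
\leq\frac{\lambda_T}{2}\|\bd\|_1+2\lambda_T\bigl(2\|\bd_J\|_1-\|\bd\|_1\bigr),
\]
and so
\begin{equation}\label{eq:basic}
Q+\lambda_T\|\bd\|_1\leq4\lambda_T\|\bd_J\|_1 .
\end{equation}
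In particular $\|\bd_{J^c}\|_1\leq3\|\bd_J\|_1$. Assumption~\ref{ass:comp}
and~\eqref{eq:basic} then give
$\gw^2\|\bd_J\|_1^2\leq\ts\,Q\leq4\ts\lambda_T\|\bd_J\|_1$, whence
$\|\bd_J\|_1\leq4\ts\lambda_T/\gw^2$. Inserting this in~\eqref{eq:basic} proves
(a) and (b) together. If $\widehat\beta_j=0$ for some $j\in J$, then
$|\beta_j^*|\leq\|\bd\|_1\leq16\,\ts\lambda_T/\gw^2$, which proves the screening
claim. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:rates}}

Since $P(\mathcal A_T)\to1$ and $\gw^{-2}=O_p(1)$, the two errors are
$O_p(\ts\lambda_T)$ and $O_p(\ts\lambda_T^2)$. The rates follow from
$\lambda_T\asymp L_T$ and $2n_T+p_y\leq2N$. The last claim follows from
$\ts\lambda_T^2\leq(\ts\lambda_T)^2$. \hfill$\square$

\section{Comparison with Martingale and Telescoping Proofs}\label{sec:comp}

\noindent{\it Martingale expansion.} TCG write each score as the series
$\sum_{m\geq0}[E(\xi_t\mid\mathcal F_{t-m})-E(\xi_t\mid\mathcal F_{t-m-1})]$ and
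check that it converges in $L^c$. For each $m$ they quote a maximal moment
inequality for martingales, which combines the theorems of Doob and Burkholder,
and they then sum over $m$. Section~\ref{sec:prooflemma} replaces the expansion
and both quoted theorems by~\eqref{eq:step} and~\eqref{eq:holder}. It also gives
the factor $\sqrt{a_0A}$ where their calculation gives $A$. In
Example~\ref{ex:ar1}, these are proportional to $(1-\phi^2)^{-1/2}$ and
$(1-\phi^2)^{-1}$. In the deterministic part, TCG prove (b) by a second argument
based on the Karush--Kuhn--Tucker conditions. As in the textbook treatment,
\eqref{eq:basic} makes this unnecessary, at the cost of a larger absolute
constant.

\bigskip

\noindent{\it Telescoping the original sum.} Proposition~4 of
\citet{Dedecker2003} also avoids martingale inequalities, and it yields
$\|S_T\|_{L^c}\leq\sqrt{2c\,a_0AT}$. The method is set out in detail in the proof
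of Theorem~2.1 of \citet{Dedecker2015}. It interpolates between consecutive sums,
applies Taylor's formula with integral remainder, and runs an induction on $T$ in
which each step solves a differential inequality. This much is needed even for
the terminal sum, which would suffice for the error bounds of
Theorem~\ref{theo:oracle}. Theorem~\ref{theo:score} requires in addition a
maximal theorem such as that of \citet{Serfling1970}.

Three choices remove these steps from our proof. Taking the tangent
in~\eqref{eq:step} at the right endpoint leaves no remainder and no reflection
term. Dividing by $B^{c-2}$, a device familiar from the proof of Doob's $L^c$
inequality, replaces the induction and the differential inequality. The identity
between $Z_T+Z_T'$ and the range replaces the maximal theorem. The price is a
constant of order $c$ instead of $\sqrt c$. This does not affect
Theorems~\ref{theo:score} and~\ref{theo:oracle}, in which $c_1$ is fixed.

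\end{document}
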